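# Universal Denoising of Stationary Signals: Exact Conditions and the Sufficiency of Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study denoising under a bounded additive loss when the joint law of the clean and noisy signals is only known to lie in a given family of stationary processes. For finite alphabets, we prove that if any denoiser attains the Bayes envelope on the whole family, then so does the Bayes denoiser of a mixture of countably many members. The family is arbitrary: it may be uncountable, nonergodic and unidentifiable, and its channels may have memory. The result extends to general alphabets under continuity and total boundedness conditions. Unlike its counterpart in universal prediction, it fails without stationarity. We then determine when universal denoising is possible. For σ-compact families, the minimax asymptotic regret equals a capacity. If the family is also closed under ergodic decomposition, a universal denoiser exists exactly when ergodic members with the same noisy law share an optimal denoising rule. For finite alphabets, we give necessary and sufficient conditions for all stationary families. In the i.i.d. case they reduce to separation by $F_\sigma$ sets, and they show that identifiability does not suffice.

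## I. Introduction

A denoiser is universal for a family of sources and channels if, on every member, it asymptotically performs as well as a denoiser that is told the true law. The classical example is the Discrete Universal Denoiser (DUDE) [1], which handles all stationary sources observed through one known invertible memoryless channel.

Frey, Manton and Zhu [2] recently proposed a recipe that needs no channel knowledge: put a prior on the family of joint laws and use the Bayes denoiser of the resulting mixture. They proved that it is universal for countable families of i.i.d. laws in which the noisy law determines the joint law. They call this requirement the consistency condition. For smooth continuously parametrized families, their regret bound for bounded losses does not tend to zero, and signals with memory are outside their setting.

In this work, we address two questions: *for which families does a universal denoiser exist, and when one exists, can it be taken to be a mixture?* For stationary signals on finite alphabets and additive losses, we answer both without restricting the family.

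### A. Prior Work

*a) Universal denoising.* The DUDE was extended to general output alphabets in [3]. Gemelos, Sigurjónsson and Weissman [4] allow the channel to range over a set of invertible memoryless channels. They show that the Bayes envelope is then out of reach in general, and they construct denoisers with minimax loss. The closest work to ours is [2]. It also covers arbitrary measurable alphabets and the self-information loss, which we do not treat.

*b) Mixtures.* Mixtures are the standard tool of universal prediction [5]. Ryabko [6], [7] proved that for any family of processes on a finite alphabet, every predictor is matched in asymptotic logarithmic loss by a countable mixture of members. This is the model for our first theorem, but its proof does not carry over. It uses the fact that a mixture assigns at least a fixed fraction of the probability assigned by each component. Conditional probabilities obey no such inequality, and adding a component can ruin a denoiser.

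Wald's complete class theorems [8] concern a fixed sample size, whereas we need one prior for all lengths. Doob's theorem [9] concerns one prior, but only almost every parameter, and the exceptional parameters can matter [10].

*c) Existence criteria.* Our capacity formula is an analogue of the redundancy-capacity theorem; see [5]. Separation by $F_\sigma$ sets was introduced into hypothesis testing by Dembo and Peres [11]; see [12] for recent developments. Closure under ergodic decomposition appears in Ryabko's criteria for testing ergodic processes [13].

### B. Contributions and Outline

Our results assume a bounded continuous loss and a compact reconstruction alphabet, as specified in Problem 1.

- If a stationary family admits a universal denoiser and satisfies a total boundedness condition, it admits a universal mixture denoiser. The condition is automatic for finite noisy alphabets. For finite alphabets, mixtures also match any given convergence rate up to a factor $O(\log^2T)$ and a halving of the length $T$ (Theorem 1).
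- Without stationarity, there is a binary family that has a universal denoiser but no universal mixture (Theorem 2).
- For σ-compact stationary families, the minimax asymptotic regret is a capacity. For those closed under ergodic decomposition, a weakened consistency condition is necessary and sufficient for universality (Theorem 3).
- For finite alphabets, we characterize universality for arbitrary stationary families (Theorem 4) and give a topological form of the criterion for i.i.d. families (Theorem 5).

Section II states the problem. Section III treats mixtures, and Section IV treats existence. In Section V, we compute the exact price of not knowing a binary symmetric channel. The longer proofs are in the Appendix.

### C. Notation

We write $Y^T=(Y_1,\dots,Y_T)$, $Y=(Y_t)_{t\in\mathbb Z}$ and $z^+=\max\{z,0\}$. Spaces of probability measures carry the weak topology. A set is σ-compact if it is a countable union of compact sets, and $F_\sigma$ if it is a countable union of closed sets. If $g$ is a Markov kernel, $h(g,y)$ abbreviates $\int h(a,y)\,g(da|y)$.

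## II. Denoising of Stationary Sequences

**Problem 1** *(Stationary denoising).* The clean alphabet $\mathcal X$ and the noisy alphabet $\mathcal Y$ are Polish spaces. The reconstruction alphabet $\mathcal A$ is a compact metric space. The loss $\ell:\mathcal A\times\mathcal X\to[0,1]$ is continuous and satisfies $|\ell(a,x)-\ell(b,x)|\le\operatorname{dist}(a,b)$. Let $\mathcal S$ be the set of stationary laws of $(X_t,Y_t)_{t\in\mathbb Z}$, and let $\Theta\subseteq\mathcal S$ be a nonempty family known to the denoiser. At length $T$:

- Nature draws $(X,Y)$ from an unknown $\theta\in\Theta$.
- The denoiser $\varphi$ observes $Y^T$ and draws each $\hat X_t$ from a kernel $\varphi_{T,t}(\cdot|Y^T)$.
- Its expected loss is $L_T(\theta,\varphi)=\frac1T\sum_{t=1}^T\mathbb E_\theta\,\ell(\hat X_t,X_t)$.

By *finite alphabets* we mean that $\mathcal X$, $\mathcal Y$ and $\mathcal A$ are finite. Every loss with values in $[0,1]$ is then admissible.

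Let $P_\theta$ be the law of $Y$, which we call the *noisy law*. A *rule* is a kernel $g$ from $\mathcal Y^{\mathbb Z}$ to $\mathcal A$, used to estimate $X_0$. Using a regular conditional distribution, put
$$\lambda_\theta(a,y)=\mathbb E_\theta[\ell(a,X_0)\mid Y=y],\qquad r_\theta(a,y)=\lambda_\theta(a,y)-\min_b\lambda_\theta(b,y).$$
The loss of a rule is $L(\theta,g)=\int\lambda_\theta(g,y)\,P_\theta(dy)$. The *Bayes envelope* and the *regret* are
$$D(\theta)=\min_gL(\theta,g),\qquad R_T(\theta,\varphi)=L_T(\theta,\varphi)-D(\theta).$$

**Definition 1** *(Universality).* A denoiser $\varphi$ is *universal* for $\Theta$ if $R_T(\theta,\varphi)\to0$ for every $\theta\in\Theta$. The *minimax asymptotic regret* is
$$V(\Theta)=\inf_\varphi\,\sup_{\theta\in\Theta}\,\limsup_{T\to\infty}R_T(\theta,\varphi).$$

It will be useful to index positions by their relative location $s\in(0,1]$. Put $t=\lceil sT\rceil$ and
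$$\mathcal F_{s,T}=\sigma(Y_{1-t},\dots,Y_{T-t}),\qquad \varphi^{s,T}(\cdot|y)=\varphi_{T,t}(\cdot|y_{1-t},\dots,y_{T-t}).$$
Stationarity gives
$$R_T(\theta,\varphi)=\int_0^1\!\!\int r_\theta(\varphi^{s,T},y)\,P_\theta(dy)\,ds\ \in[0,1].\tag{1}$$
Both $t$ and $T-t$ are nondecreasing in $T$. Hence, **for fixed $s$, the σ-algebras $\mathcal F_{s,T}$ increase with $T$.**

Let $\mathcal G$ be the convex set of *local rules*. These choose among finitely many actions, with probabilities that are continuous functions of finitely many coordinates of $y$. For $g\in\mathcal G$, the map $\theta\mapsto L(\theta,g)$ is continuous.

**Lemma 1** *(Local rules).*

1. There are $g_1,g_2,\ldots\in\mathcal G$ such that $D_n:=\min_{i\le n}L(\cdot,g_i)$ decreases to $D$ on $\mathcal S$. In particular, $D$ is upper semicontinuous.
2. For every sequence $f_n\in\mathcal G$, some denoiser satisfies $\limsup_TL_T(\theta,\varphi)\le\limsup_nL(\theta,f_n)$ for all $\theta\in\mathcal S$.

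*Proof.* Fix $\theta$. The best rule with values in a finite $\eta$-net of $\mathcal A$ has loss at most $D(\theta)+\eta$. Approximate its vector of action probabilities in $L^1(P_\theta)$ by continuous functions of finitely many coordinates, and project onto the simplex. This shows that $D=\inf_{g\in\mathcal G}L(\cdot,g)$. For each rational $q$, the open sets $\{L(\cdot,g)<q\}$ cover $\{D<q\}$. Since $\mathcal S$ is separable and metrizable, countably many suffice. This proves Item 1.

For Item 2, let $n(T)\to\infty$ so slowly that, for large $T$, the rule $f_{n(T)}$ reads only coordinates within $\sqrt T$ of the origin. Apply it at every position where this window fits, and output a fixed action at the other $O(\sqrt T)$ positions. ∎

By Lemma 1, the smallest loss at length $T$ of a denoiser that knows $\theta$ tends to $D(\theta)$. Definition 1 is therefore the per-component notion of universality in [2]. For i.i.d. laws, the two regrets coincide at every length.

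## III. The Mixture Approach

Let $w$ be a prior on a countable subset of $\Theta$. A *mixture denoiser* for $w$ is a deterministic denoiser $\psi$ that minimizes $\sum_\theta w(\theta)L_T(\theta,\psi)$ for every $T$. Equivalently, under the mixture $Q=\sum_\theta w(\theta)\theta$,
$$\hat X_t\in\arg\min_a\mathbb E_Q[\ell(a,X_t)\mid Y^T]\quad\text{almost surely.}$$
This is the strategy of [2]. It exists by the measurable maximum theorem [14].

### A. Sufficiency of mixtures

Following Wald [8], put $d_T(\theta,\theta')=\sup_\varphi|L_T(\theta,\varphi)-L_T(\theta',\varphi)|$.

**Definition 2** *(Tame families).* A family is *tame* if it is the union of an increasing sequence of sets $K_n$, each totally bounded under every $d_T$.

**Remark 1.** If $\mathcal Y$ is finite, every family is tame, with $K_n=\Theta$. Indeed, $L_T(\theta,\cdot)$ is determined by the finitely many functions $a\mapsto\mathbb E_\theta[\ell(a,X_t)\mathbf 1\{Y^T=y^T\}]$. These are bounded and 1-Lipschitz, so the Arzelà–Ascoli theorem applies.

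For general alphabets, $d_T$ is at most the total variation distance between the laws of $(X^T,Y^T)$. Countable families are therefore tame. So are families whose finite-dimensional laws depend continuously in total variation on a σ-compact parameter.

**Theorem 1** *(Sufficiency of mixtures).* Let $\Theta$ be a tame family of stationary laws.

1. If some denoiser is universal for $\Theta$, then there is a prior on a countable subset of $\Theta$ for which every mixture denoiser is universal for $\Theta$.
2. Let $\mathcal Y$ and $\mathcal A$ be finite. Suppose some denoiser satisfies $R_T(\theta,\varphi)\le c(\theta)\rho(T)$ for all $\theta\in\Theta$ and $T$, where $c\ge1$ and $\rho$ is positive and nonincreasing. Then there is a prior on a countable subset of $\Theta$ for which every mixture denoiser satisfies
$$R_T(\theta,\psi)\le17\,|\mathcal A|\,c(\theta)\,(1+\log_2T)^2\,\rho(\lceil T/2\rceil)\qquad\text{for all }\theta\in\Theta,\ T\ge1.$$

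The conclusions hold however ties are broken and however $\psi$ is defined on $Q$-null sets.

At an atom of the prior, Item 1 is immediate, because
$$w(\theta)R_T(\theta,\psi)\le\sum_{\theta'}w(\theta')R_T(\theta',\varphi)\to0.$$
The content of the theorem is that one prior also serves all the other members. It rests on the following lemma, in which $N_j$ is the size of a smallest $1/j$-net of $\mathcal A$.

**Lemma 2** *(One prior for all lengths).* Let $\varphi$ be a denoiser and $1=T_1<T_2<\cdots$. Let $F_n\subseteq\Theta$ be finite and nonempty, and let $\omega_n:F_n\to(0,\infty)$ satisfy $\sum_n\max\omega_n<\infty$. Suppose that $b_n>0$ and
$$\sum_m\omega_m(\theta_m)R_{T_n}(\theta_m,\varphi)\le b_n\quad\text{for all $n$ and all choices }\theta_m\in F_m.\tag{2}$$
Then there is a prior on $\bigcup_nF_n$ for which every mixture denoiser satisfies
$$R_T(\theta,\psi)\le\frac2j+\frac{2^{j+2}N_j\,b_n}{\omega_n(\theta)}\qquad(\theta\in F_n,\ T_n\le T<T_{n+1},\ j\ge1).\tag{3}$$
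If $\mathcal A$ is finite, there is also such a prior with the right-hand side replaced by $4|\mathcal A|b_n/\omega_n(\theta)$.

The proofs are in Appendices A and B. They have three ingredients.

First, Bayes optimality controls the prior average of the regret at each length separately, but different members may suffer at different lengths. We need the prior average of the *largest* regret over a long range of lengths. The nesting of the $\mathcal F_{s,T}$ lets us bound it with Ville's maximal inequality [15]. This is where stationarity enters.

Second, we assign a player to each range of lengths, who moves prior mass to the members that are served worst. At an equilibrium, the worst case is no larger than the average. We use Nash's fixed-point map [16]. Turning an average guarantee into a pointwise one in this way is familiar from Levin's neutral measures [17] and Sandroni's work on forecast testing [18].

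Third, the weights and ranges are chosen so that the players interfere little with each other, although $\varphi$ may converge arbitrarily slowly.

**Remark 2.** The prior comes from a fixed-point theorem and depends on the family and the loss. We give no efficient way to compute it. We also do not know whether tameness can be weakened to domination of the finite-dimensional noisy laws.

### B. Necessity of stationarity

The prediction theorem of [6], [7] needs no stationarity. Its denoising analogue does.

**Example 1.** Use binary alphabets and the Hamming loss. The parameter is a sequence $\theta=(\theta_n)_{n\ge3}$ with $\theta_n\in\{1,\dots,n\}$. Independently for each $n$, let $S_n$ consist of $\theta_n$ and two other elements of $\{1,\dots,n\}$ chosen uniformly. Time is divided into epochs $n=3,4,\dots$, each consisting of a header and $n$ blocks.

- The header has $n$ positions. On it, $Y$ is the indicator vector of $S_n$ and $X=0$.
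- Block $l\in\{1,\dots,n\}$ is as long as all the time before it. On it, $Y=0$ and $X=\mathbf 1\{l\in S_n\setminus\{\theta_n\}\}$.

Since $\theta$ and $Y^T$ determine $X^T$, the regret equals the expected loss.

**Theorem 2** *(Mixtures can fail without stationarity).* In Example 1, the denoiser that always outputs $0$ is universal. Let $w$ be any Borel prior that gives positive probability to every possible finite noisy sequence, so that the posterior is defined. Then each of its Bayes denoisers has $\limsup_TR_T\ge1/6$ at some $\theta$.

*Proof.* In epoch $n$, we have $\Pr(X_t=1)\le2/(n-1)$ for every $\theta$. This proves the first claim.

Let $T(n,l)$ be the end of block $l$ of epoch $n$. For every $l$, the observation at that time is equivalent to $(S_3,\dots,S_n)$. The posterior of $\theta_n$ is supported on $S_n$, so some $l^*\in S_n$ has posterior probability at most $1/3$. At length $T(n,l^*)$, the Bayes denoiser outputs $1$ throughout block $l^*$. If $\theta_n=l^*$, all these outputs are wrong, and the loss is at least $1/2$.

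Now draw the coordinates of $\theta$ independently and uniformly. Given $(S_3,\dots,S_n)$, the coordinate $\theta_n$ is uniform on $S_n$. The average of $R_{T(n,\theta_n)}(\theta,\psi)$ over $\theta$ is therefore at least $1/6$ for every $n$. The reverse Fatou lemma completes the proof. ∎

## IV. Necessary and Sufficient Conditions

For a Borel probability measure $w$ on $\mathcal S$, put
$$\theta_w=\int\theta\,w(d\theta),\qquad J(w)=D(\theta_w)-\int D\,dw.$$
Thus $J(w)\ge0$ is the loss caused by not knowing $\theta$ after the entire noisy sequence has been seen. For a Borel family, define the *capacity*
$$C(\Theta)=\sup\{J(w):w(\Theta)=1\}.$$
Since $L_T(\theta_w,\varphi)\ge D(\theta_w)$, every denoiser satisfies
$$J(w)\le\int R_T(\theta,\varphi)\,w(d\theta)\qquad\text{for all }T.\tag{4}$$

### A. Conditions for σ-compact families

For a noisy law $p$, let $\Theta_p$ be the set of ergodic $\theta\in\Theta$ with $P_\theta=p$. When it is nonempty, put
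$$v(p)=\inf_g\sup_{\theta\in\Theta_p}\big(L(\theta,g)-D(\theta)\big).$$
We say that $\Theta$ is *closed under ergodic decomposition* if almost every ergodic component of each member is again a member.

**Theorem 3** *(Regret equals capacity).* Let $\Theta\subseteq\mathcal S$ be σ-compact.

1. We have $V(\Theta)=C(\Theta)$, and some denoiser attains $V(\Theta)$.
2. If $\Theta$ is also closed under ergodic decomposition, then $V(\Theta)=\sup_pv(p)$. In that case, a universal denoiser exists if and only if
$$\text{for every $p$, some rule is optimal for all members of }\Theta_p.\tag{5}$$

The proof is in Appendix C. Condition (5) is weaker than the consistency condition of [2]: the noisy law need not determine the joint law, only a best way to act. Item 2 covers:

- countable families of ergodic laws;
- ergodic laws depending weakly continuously on a σ-compact parameter, such as irreducible finite-state Markov sources of all orders observed through unknown discrete memoryless channels, and σ-compact subfamilies of these;
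- all stationary sources on a finite alphabet, observed through a σ-compact set of discrete memoryless channels.

Whenever such a family is tame and satisfies (5), Theorem 1 supplies a universal mixture. For a single channel whose matrix has full row rank, the noisy law determines the source, so (5) holds. We thus recover the existence of a universal denoiser in the stochastic setting of [1], and find that an exact Bayes denoiser for a countable prior is one.

### B. Conditions for arbitrary families on finite alphabets

**Theorem 4** *(Arbitrary stationary families).* Let the alphabets be finite and let $\Theta\subseteq\mathcal S$ be arbitrary. Then
$$V(\Theta)=\inf\{C(\Theta'):\Theta\subseteq\Theta'\subseteq\mathcal S,\ \Theta'\text{ σ-compact}\}.\tag{6}$$
Moreover, the following are equivalent.

- (a) Some denoiser is universal for $\Theta$.
- (b) There is a prior on a countable subset of $\Theta$ whose mixture denoisers are universal for $\Theta$.
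- (c) There are lower semicontinuous functions $u_n:\mathcal S\to[0,1]$, tending to zero pointwise on $\Theta$, such that $J(w)\le\int u_n\,dw$ for every $n$ and every Borel probability measure $w$ on $\mathcal S$.

The proof is in Appendix C. Condition (c) involves only the Bayes envelope, and no denoiser or sequence length.

For i.i.d. families, the criterion becomes explicit. Identify $\theta$ with its single-letter p.m.f., and let $p_\theta$ be its marginal on $\mathcal Y$. Put
$$\Delta_\theta(y,a)=\sum_x\theta(x,y)\ell(a,x)-\min_b\sum_x\theta(x,y)\ell(b,x),$$
$$N(y,a)=\{p_\theta:\theta\in\Theta,\ \Delta_\theta(y,a)>0\}.$$
Thus $N(y,a)$ is the set of noisy marginals under which answering $a$ to $y$ may be a mistake.

**Theorem 5** *(Arbitrary i.i.d. families).* For a family $\Theta$ of i.i.d. laws on finite alphabets, the following are equivalent.

- (a) Some denoiser is universal for $\Theta$.
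- (b) For each $y$, there are $F_\sigma$ subsets $G(y,a)\supseteq N(y,a)$ of the simplex on $\mathcal Y$ with $\bigcap_{a}G(y,a)=\emptyset$.
- (c) $\Theta$ is contained in a σ-compact i.i.d. family that satisfies (5).

*Proof.* Assume (a). Let $f_{T,y,a}(p)$ be the probability that $\hat X_t=a$, averaged over $t$, when $Y_t$ is set to $y$ and the other observations are i.i.d. with p.m.f. $p$. These functions are polynomials in $p$, they sum to one over $a$, and
$$R_T(\theta,\varphi)=\sum_{y,a}\Delta_\theta(y,a)f_{T,y,a}(p_\theta).$$
Hence $f_{T,y,a}\to0$ on $N(y,a)$. The sets
$$G(y,a)=\bigcup_n\bigcap_{T\ge n}\Big\{p:f_{T,y,a}(p)\le\tfrac1{|\mathcal A|+1}\Big\}$$
therefore satisfy (b).

Assume (b), and let $\Theta'$ consist of all p.m.f.s $\theta$ such that, for every $(y,a)$, either $p_\theta\in G(y,a)$ or $\Delta_\theta(y,a)=0$. This set contains $\Theta$. It is a finite intersection of $F_\sigma$ subsets of a compact simplex, so it is σ-compact. Given $p$, choose $a(y)$ with $p\notin G(y,a(y))$. The rule $a(Y_0)$ is optimal for every $\theta\in\Theta'$ with $p_\theta=p$. This proves (c).

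Finally, (c) implies (a) by Theorem 3. ∎

**Example 2** *(Identifiability does not suffice).* Use binary alphabets and the Hamming loss. Enumerate the rationals in $(0,1)$ as $q_1,q_2,\dots$, and fix $\varepsilon_k\in(0,1]$. For $p\in(0,1)$, let $Y_t$ be i.i.d. Bernoulli$(p)$. Independently, let $X_t=0$ if $p$ is irrational, and let $X_t$ be i.i.d. Bernoulli$((1+\varepsilon_k)/2)$ if $p=q_k$.

The noisy law determines the joint law, so the consistency condition holds. But $N(y,1)$ consists of the irrationals in $(0,1)$ and $N(y,0)$ of the rationals. Condition (b) would make the irrationals an $F_\sigma$ set, contradicting Baire's theorem. No universal denoiser exists.

If $\varepsilon_k\to0$, we nevertheless have $V(\Theta)=0$. To see this, adjoin the laws with $X_t=0$ and $p=q_k$ for $k>n$. The enlarged family is σ-compact, and Theorem 3 bounds its minimax regret by $\sup_{k>n}\varepsilon_k$. Thus the infimum in (6) need not be attained, and the two assertions of Theorem 4 are distinct.

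## V. Example: An Unknown Binary Symmetric Channel

Theorem 3 also measures the price of ignorance when (5) fails.

**Corollary 1.** Let $\Theta$ consist of all stationary binary sources observed through a binary symmetric channel with unknown crossover probability $\delta\in[0,\delta_0]$, where $\delta_0<1/2$. Under the Hamming loss, $V(\Theta)=\delta_0/2$.

*Proof.* The family is compact and closed under ergodic decomposition, so it suffices to compute $\sup_pv(p)$.

The all-zero source with $\delta=\delta_0$ and the i.i.d. Bernoulli$(\delta_0)$ source with $\delta=0$ have the same noisy law. Both have Bayes envelope zero. The losses of any rule under these two laws add up to at least $\Pr(Y_0=1)=\delta_0$. Hence $V(\Theta)\ge\delta_0/2$.

For the upper bound, fix $p$, and let $q=q(y)$ be the conditional probability under $p$ of the observed value $y_0$ given all other coordinates. For a member with noisy law $p$ and crossover probability $\delta$, Bayes' rule gives
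$$e_\delta(y):=\Pr(X_0\ne Y_0\mid Y=y)=\frac{\delta(1-q-\delta)}{(1-2\delta)q}.$$
Where $q\ge1/2$, we have $e_\delta\le\delta<1/2$. Where $q<1/2$, the expression increases with $\delta$, since its derivative has the sign of $1-q-2\delta(1-\delta)$.

By compactness, there is a largest crossover probability $\delta^*$ compatible with $p$. Put $e=e_{\delta^*}$, and consider the rule that flips $y_0$ with probability $f=(1-1/(2e))^+$, where $f=0$ if $e=0$. Where $e\le1/2$, it is optimal for every member. Elsewhere its conditional regret is at most
$$\max\{(1-f)(2e-1),\,f\}=f\le e/2.$$
Since $\int e\,dp=\delta^*\le\delta_0$, we get $v(p)\le\delta_0/2$. ∎

## Appendix

### A. Proof of Lemma 2

For each $j\ge1$, put $\eta_j=1/j$ and $\kappa_j=2^{-j}/N_j$. Partition $\mathcal A$ into Borel cells $C_{j,i}$, $i\le N_j$, with $C_{j,i}$ contained in the closed ball of radius $\eta_j$ about a point $a_{j,i}$. For the assertion about finite $\mathcal A$, use only $j=1$, with singleton cells, $\eta_1=0$ and $\kappa_1=1/|\mathcal A|$. In both cases $\sum_{j,i}\kappa_j=1$.

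Let $F=\bigcup_nF_n$, and fix a mixture $\mu$ of the $P_\theta$, $\theta\in F$, with strictly positive weights summing to one. For a finite measure $\nu\ll\mu$ on $\mathcal Y^{\mathbb Z}$, let $[\nu]_{s,T}$ be its density with respect to $\mu$ on $\mathcal F_{s,T}$.

A *profile* is a sequence $\pi=(\pi_n)$, where $\pi_n$ is a p.m.f. on $F_n$. It defines the finite nonzero measure
$$w(\theta)=\sum_{n:\,\theta\in F_n}\pi_n(\theta)\omega_n(\theta).$$
Normalizing $w$ does not change its mixture denoisers, so we leave it unnormalized. Define the measures
$$\gamma_{\theta,j,i}(dy)=\big(r_\theta(a_{j,i},y)-\eta_j\big)^+P_\theta(dy),\qquad \alpha_{j,i}=\sum_\theta w(\theta)\gamma_{\theta,j,i},$$
$$\beta_{s,n}(dy)=b_n\,\mu(dy)+\sum_\theta w(\theta)\,r_\theta(\varphi^{s,T_n},y)\,P_\theta(dy).$$
Averaging (2) over $\theta_m\sim\pi_m$ and using (1), we obtain
$$\int_0^1\beta_{s,n}(\mathcal Y^{\mathbb Z})\,ds\le2b_n.\tag{7}$$

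For $T_n\le T<T_{n+1}$, put
$$h_{j,i}^{s,T}=\left(\frac{[\beta_{s,n}]_{s,T}}{\max\{[\beta_{s,n}]_{s,T},\,[\alpha_{j,i}]_{s,T}\}}\right)^2.$$
The denominator is at least $b_n$. For $\theta\in F$, put
$$U_n(\theta)=\max_{T_n\le T<T_{n+1}}\int_0^1\sum_{j,i}\kappa_j\int h_{j,i}^{s,T}\,d\gamma_{\theta,j,i}\,ds.$$
For given $n$ and $T$, the integrand depends on $s$ only through $\lceil sT\rceil$ and $\lceil sT_n\rceil$, so the integral over $s$ is a finite sum.

*Step 1: $U_n$ controls the regret.* Let $\psi$ be a mixture denoiser for $w$, and let $T_n\le T<T_{n+1}$. On the event $B=\{\psi^{s,T}\in C_{j,i}\}\in\mathcal F_{s,T}$, the Lipschitz property of the loss gives
$$\big(r_\theta(a_{j,i},y)-\eta_j\big)^+\le r_\theta(\psi^{s,T},y)\le\big(r_\theta(a_{j,i},y)-\eta_j\big)^++2\eta_j.\tag{8}$$
The kernel $\varphi^{s,T_n}$ is $\mathcal F_{s,T}$-measurable. Replacing $\psi^{s,T}$ by it on an $\mathcal F_{s,T}$-measurable set $B'\subseteq B$ therefore gives another denoiser of length $T$, which cannot have a smaller Bayes risk. Hence
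$$\alpha_{j,i}(B')\le\sum_\theta w(\theta)\int_{B'}r_\theta(\psi^{s,T},y)\,P_\theta(dy)\le\beta_{s,n}(B').$$
It follows that $h_{j,i}^{s,T}=1$ on $B$, $\mu$-almost everywhere. For $\theta\in F$ we have $P_\theta\ll\mu$. So (1) and (8), summed over the cells at level $j$, give
$$R_T(\theta,\psi)\le2\eta_j+U_n(\theta)/\kappa_j.\tag{9}$$

*Step 2: the prior average of $U_n$ is small.* Fix $s,n,j,i$, drop these indices, and let $T$ range over $[T_n,T_{n+1})$. For $u\in(0,1)$, let $\tau$ be the first $T$ at which $[\beta]_T>u[\alpha]_T$, with $\tau=\infty$ if there is none. The σ-algebras increase with $T$, so $\{\tau=T\}\in\mathcal F_{s,T}$. Thus $\alpha(\tau=T)\le\beta(\tau=T)/u$. Summing over $T$ yields
$$\alpha\big(\max_Th^T>u^2\big)\le\beta(\mathcal Y^{\mathbb Z})/u,$$
and consequently
$$\int\max_Th^T\,d\alpha=\int_0^12u\,\alpha\big(\max_Th^T>u^2\big)\,du\le2\beta(\mathcal Y^{\mathbb Z}).$$
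Now move the maximum in the definition of $U_n$ inside the integrals, and sum against $w$. By (7), every profile satisfies
$$\sum_\theta w(\theta)U_n(\theta)\le4b_n.\tag{10}$$

*Step 3: equilibrium.* The profiles form a compact convex set in the product topology. Since $\sum_n\max\omega_n<\infty$, the map $\pi\mapsto w$ is continuous into $\ell^1(F)$. The densities of $\alpha_{j,i}$ and $\beta_{s,n}$ therefore vary continuously in $L^1(\mu)$, and each $h_{j,i}^{s,T}$ varies continuously in $\mu$-measure. Since $0\le h\le1$ and $\gamma_{\theta,j,i}\ll\mu$, dominated convergence shows that $U_n(\theta)$ is continuous in $\pi$.

For $\theta\in F_n$, put
$$z_n(\theta)=\omega_n(\theta)U_n(\theta),\qquad \bar z_n=\sum_{\theta\in F_n}\pi_n(\theta)z_n(\theta),\qquad e_n(\theta)=(z_n(\theta)-\bar z_n)^+.$$
The map
$$\pi_n(\theta)\longmapsto\frac{\pi_n(\theta)+e_n(\theta)}{1+\sum_{\theta'}e_n(\theta')}\qquad(n\ge1,\ \theta\in F_n)$$
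is a continuous self-map of the set of profiles. By the Schauder–Tychonoff theorem [14], it has a fixed point. There we have $e_n(\theta)=\pi_n(\theta)\sum_{\theta'}e_n(\theta')$.

Some $\theta$ with $\pi_n(\theta)>0$ has $z_n(\theta)\le\bar z_n$, and hence $e_n(\theta)=0$. This forces all values of $e_n$ to vanish. Using $\pi_n\omega_n\le w$ and (10), we conclude that for every $\theta\in F_n$,
$$\omega_n(\theta)U_n(\theta)\le\bar z_n\le\sum_{\theta'}w(\theta')U_n(\theta')\le4b_n.$$
Substituting this into (9) proves both assertions. ∎

### B. Proof of Theorem 1

Take the sets $K_n$ of Definition 2 to be nonempty. Suppose we are given $T_{n+1}$, a tolerance $\epsilon_n>0$, and a function $c_n$ on $\Theta$ that is bounded away from zero. Partition $K_n$ into finitely many cells of diameter at most $\epsilon_n$ under
$$\max_{T<T_{n+1}}d_T(\theta,\theta')+|D(\theta)-D(\theta')|.$$
From each cell, choose a point at which $c_n$ is at most twice its infimum over the cell. Let $F_n$ be the set of these points. Every $\theta\in K_n$ then has a representative $\theta'\in F_n$ with
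$$c_n(\theta')\le2c_n(\theta),\qquad R_T(\theta,\psi)\le R_T(\theta',\psi)+\epsilon_n\tag{11}$$
for all denoisers $\psi$ and all $T<T_{n+1}$.

*Item 1.* Let $\varphi$ be universal, and put $T_1=1$ and $T_2=2$. Given $T_1,\dots,T_{n+1}$, define
$$c_n(\theta)=\frac1n+\sup_{T\ge T_{\lceil n/2\rceil}}R_T(\theta,\varphi),\qquad\omega_n(\theta)=\frac{2^{-n}}{c_n(\theta)}\le n2^{-n}.$$
Construct $F_n$ as above with $\epsilon_n=1/n$. Then choose $T_{n+2}>T_{n+1}$ so large that
$$R_{T_{n+2}}(\theta,\varphi)\le2^{-(n+2)}\qquad\text{on the finite set }F_1\cup\dots\cup F_n.$$

To verify (2), split the sum over $m$ into three parts.

- For $m\le n-2$, the regret is at most $2^{-n}$, and the weights sum to at most $\sum_mm2^{-m}=2$. These terms contribute at most $2\cdot2^{-n}$.
- For $n-1\le m\le2n$, we have $\lceil m/2\rceil\le n$, so $R_{T_n}(\theta_m,\varphi)\le c_m(\theta_m)$. These terms contribute at most $\sum_{m\ge n-1}2^{-m}=4\cdot2^{-n}$.
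- For $m>2n$, the regret is at most one. These terms contribute at most $\sum_{m>2n}m2^{-m}=(2n+2)4^{-n}\le2\cdot2^{-n}$.

Thus Lemma 2 applies with $b_n=8\cdot2^{-n}$. By (3) and (11), for $\theta\in K_n$ and $T_n\le T<T_{n+1}$,
$$R_T(\theta,\psi)\le\frac1n+\frac2j+2^{j+6}N_j\,c_n(\theta).$$
Every $\theta\in\Theta$ lies in $K_n$ for all large $n$, and $c_n(\theta)\to0$. Hence $\limsup_TR_T(\theta,\psi)\le2/j$ for every $j$.

*Item 2.* By Remark 1, we may take $K_n=\Theta$. Put
$$T_n=2^{n-1},\qquad c_n=c,\qquad\epsilon_n=\rho(T_n),\qquad\omega_n(\theta)=\frac1{n^2c(\theta)}.$$
Since $\sum_mm^{-2}<2$, condition (2) holds with $b_n=2\rho(T_n)$. The last assertion of Lemma 2 and (11) give
$$R_T(\theta,\psi)\le\rho(T_n)+16|\mathcal A|\,n^2c(\theta)\rho(T_n)\qquad(T_n\le T<T_{n+1}).$$
In this range, $n\le1+\log_2T$ and $T_n\ge\lceil T/2\rceil$, which proves the claim. ∎

### C. Proofs of Theorems 3 and 4

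**Lemma 3** *(Duality).* Let $K\subseteq\mathcal S$ be compact and nonempty. Let $u:K\to[0,1]$ be lower semicontinuous, with $J(w)\le\int u\,dw$ for every Borel probability measure $w$ on $K$. Then for every $n$ there is $f\in\mathcal G$ with
$$L(\theta,f)\le D_n(\theta)+u(\theta)+1/n\qquad\text{for all }\theta\in K.$$

*Proof.* The function
$$H(w,g)=\int\big(L(\theta,g)-D_n(\theta)-u(\theta)\big)\,w(d\theta)$$
is affine in each argument. It is upper semicontinuous in $w$, which ranges over a compact convex set, and $\mathcal G$ is convex. Under these conditions, Fan's minimax theorem [19] gives $\inf_g\max_wH=\max_w\inf_gH$. By Lemma 1 and $D_n\ge D$,
$$\inf_{g\in\mathcal G}H(w,g)=D(\theta_w)-\int(D_n+u)\,dw\le J(w)-\int u\,dw\le0.$$
Choose $f$ with $\max_wH(w,f)\le1/n$, and take $w$ to be a point mass. ∎

*Proof of Theorem 3, Item 1.* Inequality (4) and the reverse Fatou lemma give $V(\Theta)\ge C(\Theta)$.

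Conversely, write $\Theta$ as an increasing union of nonempty compact sets $K_n$. Lemma 3, with the constant function $u=C(\Theta)$, provides $f_n\in\mathcal G$ with
$$L(\cdot,f_n)\le D_n+C(\Theta)+1/n\quad\text{on }K_n.$$
By Lemma 1, some denoiser has $\limsup_TR_T(\theta,\varphi)\le C(\Theta)$ for every $\theta\in\Theta$.

*Proof of Theorem 3, Item 2.* We first show that $v(p)\le V(\Theta)$. Rules, modulo $p$-null sets, form a weak\*-compact subset of the dual of the space of $p$-integrable functions with values in the continuous functions on $\mathcal A$ [20, Ch. IV]. For $\theta\in\Theta_p$, the map $g\mapsto L(\theta,g)$ is weak\*-continuous. In particular, the infimum defining $v(p)$ is attained.

Given a denoiser $\varphi$, let $g$ be a cluster point of the rules $\int_0^1\varphi^{s,T}ds$ as $T\to\infty$. By (1), for all $\theta\in\Theta_p$,
$$L(\theta,g)-D(\theta)\le\limsup_TR_T(\theta,\varphi).$$
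This proves $v(p)\le V(\Theta)$.

It remains to show that $J(w)\le v^*:=\sup_pv(p)$ for every $w$ concentrated on $\Theta$. We use the ergodic decomposition theorem [21]. It states that each stationary law is a mixture of ergodic laws, with a mixing measure that depends measurably on the law. It also provides a Borel map $y\mapsto\hat p(y)$ that equals $p$ almost surely under every ergodic $p$.

Replace each $\theta$ by its ergodic decomposition. The new prior is still concentrated on $\Theta$ and has the same $\theta_w$. Since $D$ is an infimum of the affine functions $L(\cdot,g_i)$, the replacement does not increase $\int D\,dw$. We may therefore assume that $w$ is concentrated on ergodic members.

Disintegrate $w=\int w_p\,m(dp)$ according to the noisy law, so that $w_p$ is concentrated on $\Theta_p$ for $m$-almost every $p$. Using a rule that attains $v(p)$, we get
$$D(\theta_{w_p})\le\int D\,dw_p+v^*.$$
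Fix $\epsilon>0$, and let $i(p)$ be the first index with $L(\theta_{w_p},g_i)\le D(\theta_{w_p})+\epsilon$. This index is measurable in $p$, and we set it to $1$ wherever $w_p$ is undefined.

Consider the rule $g(\cdot|y)=g_{i(\hat p(y))}(\cdot|y)$. The noisy law of an ergodic member is ergodic, so $g$ agrees with $g_{i(p)}$ almost surely under each member of $\Theta_p$. Hence
$$D(\theta_w)\le L(\theta_w,g)=\int L(\theta_{w_p},g_{i(p)})\,m(dp)\le\int D\,dw+v^*+\epsilon.$$
Thus $C(\Theta)\le v^*$, and $V(\Theta)=v^*$. The infima defining $V(\Theta)$ and $v(p)$ are attained, so universality is equivalent to (5). ∎

*Proof of Theorem 4.* For finite alphabets, $\mathcal S$ is compact and $L_T(\cdot,\varphi)$ is continuous. Since $D$ is upper semicontinuous, the functions
$$u_n^\varphi(\theta)=\sup_{T\ge n}R_T(\theta,\varphi)$$
are lower semicontinuous on $\mathcal S$.

If $\Theta'\supseteq\Theta$ is σ-compact, then $V(\Theta)\le V(\Theta')=C(\Theta')$ by Theorem 3. Conversely, let $c>V(\Theta)$, and choose $\varphi$ with $\limsup_TR_T(\theta,\varphi)<c$ on $\Theta$. The set $\Theta'=\bigcup_n\{u_n^\varphi\le c\}$ is σ-compact and contains $\Theta$. It satisfies $C(\Theta')=V(\Theta')\le c$. This proves (6).

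Statements (a) and (b) are equivalent by Theorem 1 and Remark 1. If $\varphi$ is universal, the functions $u_n^\varphi$ satisfy (c) by (4). Finally, assume (c). Lemma 3 with $K=\mathcal S$ provides $f_n\in\mathcal G$ with $L(\cdot,f_n)\le D_n+u_n+1/n$. Then $L(\theta,f_n)\to D(\theta)$ on $\Theta$, and Lemma 1 yields a universal denoiser. ∎
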